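# Change-point detection without tracking: sharp limits for drifting manifolds with missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when an abrupt change in a slowly drifting manifold can be detected from noisy, highly incomplete data, and how quickly. The data lie near an unknown $d$-dimensional submanifold of $\mathbb R^D$ with bounded curvature, which moves by at most $\delta$ per step. About $m\le\sqrt D$ random entries of each vector are observed. With $L=D/m^2$, we show that the smallest detectable jump is, up to logarithmic factors,

$$\Delta^*=\max\big\{1/m,\ \delta L,\ (\delta\sqrt L)^{4/(d+12)}\big\}.$$

For a larger jump $\Delta$ and unknown noise distributions, the minimax delay is $L+\sqrt L\,\Delta^{-2-d/4}$, again up to logarithmic factors. A polynomial-time procedure attains both limits, and it never estimates the manifold. At drift rates well inside the range from $m/D$ to $m^2/D$, no algorithm can locate even one point of the manifold, yet jumps of vanishing size remain detectable.

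## I. Introduction

A system that monitors a high-dimensional stream has to tell a sudden change from the ordinary evolution of the data. Xie, Huang and Willett [1] gave this problem a geometric form. The observations are noisy, partially observed points of a slowly moving submanifold, and a change-point is a jump of that submanifold. Their algorithm, MOUSSE, tracks a piecewise linear approximation and tests the tracking residuals. It performs well in experiments, but its analysis treats the residuals as independent Gaussian variables and gives no guarantee of tracking or detection.

This leaves three basic questions. How large must a jump be to stand out from the drift? How much delay do the missing entries cause? Is it necessary to track the manifold in order to detect its changes?

We answer all three when at most about $\sqrt D$ entries of each vector are observed. The answer to the last is no. Estimating the manifold takes at least $D/m$ samples, because most coordinates have to be seen. Detection depends instead on the coordinates that two samples happen to share, and its time scale is $D/m^2$.

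### A. Related work

GROUSE [2] and PETRELS [3] track a linear subspace from incomplete vectors. Narayanamurthy, Daneshpajooh and Vaswani [4] prove tracking and change detection guarantees for piecewise constant subspaces. Like MOUSSE, these methods rest on an estimate of the underlying set. Change-points with missing data have also been studied for means [5], graphical models [6] and networks [7], and through graph-based permutation tests [8]. We know of no earlier minimax upper or lower bound for a nonlinear drifting manifold with missing entries.

Two-sample tests for manifold data are analyzed in [9], [10]. They compare distributions on a common manifold and use complete vectors. In our setting the support moves, and a typical pair of samples may have no observed coordinate in common.

The scale $D/m^2$ is known from unbalanced matrix problems. It is the number of samples at which sample-side singular vectors, or cluster labels, become recoverable [11]–[14]. We take the Gram matrix with deleted diagonal from this literature. What we need from it is different: a linear map that embeds the entire manifold, requires no eigengap, and can be applied to later samples. The general idea that a property of a model can be estimated long before the model itself appears, for example, in [15].

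Our statistic is an inner product of two independent estimates, in the spirit of Chen and Qin [16]. One lower bound uses Ingster's method of random perturbations [17]. Another adapts the oscillating manifolds used for deconvolution by Genovese et al. [18]. In our version, the effective noise level is produced by the drift and the missing entries.

### B. Motivating applications

The regime we study arises when a system can read only a small part of its state at a time. A network monitor may poll a few hundred of a million counters, and a large imager may transmit a few scattered pixels per frame. The normal state can change substantially before each coordinate has been read once. Our results show that reliable monitoring can still be possible.

### C. Contributions and paper organization

We give (a) a polynomial-time detector with finite-sample false alarm and delay guarantees, (b) matching lower bounds on the jump size, the amount of data and the delay, and (c) a proof that detection succeeds in a range where tracking is impossible.

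Section II states the model. Section III constructs a two-sample statistic, and Section IV turns it into a sequential detector. Section V states the theorems, and Section VI works out examples. The proofs are in the appendices.

## II. Problem Formulation

For $x,y\in\mathbb R^D$ let $\langle x,y\rangle=D^{-1}x^\top y$ and $\|x\|=\langle x,x\rangle^{1/2}$. Distances and balls $B(x,\rho)$ refer to this root-mean-square norm. For $J\subseteq\{1,\dots,D\}$, we define $\langle\cdot,\cdot\rangle_J$, $\|\cdot\|_J$ and $\operatorname{dist}_J$ by summing over $J$ only, keeping the factor $D^{-1}$. We write $|\cdot|$ for the ordinary Euclidean norm.

The data are

$$x_t=v_t+w_t,\qquad v_t\sim P_t,\qquad t=1,2,\dots$$

We observe a set $\Omega_t$ and the entries of $x_t$ in it. Each coordinate belongs to $\Omega_t$ independently with probability $p=m/D$, where $1\le m\le\sqrt D$. The noise has independent coordinates with $\mathbb E e^{\lambda w_{tj}}\le e^{\lambda^2/2}$ for all real $\lambda$. All the $v_t$, $w_t$ and $\Omega_t$ are independent.

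Each $P_t$ belongs to a class $\mathcal F=\mathcal F(d,A)$, where $A\ge1$. A distribution $P$ is in $\mathcal F$ if its support $\mathcal M\subset[-1,1]^D$ is a smooth compact $d$-dimensional submanifold without boundary, possibly disconnected, and the following conditions hold. Let $\Pi_x$ and $\Pi_x^\perp$ project onto the tangent space $T_x$ and its orthogonal complement. For $x,x'\in\mathcal M$, $u\in T_x$ and $0<\rho\le1$:

- **(A1) Incoherence:** $\|u\|_\infty\le A\|u\|$.
- **(A2) Curvature:** $\|\Pi_x^\perp(x'-x)\|_\infty\le A\|x'-x\|^2$.
- **(A3) Mass:** $\rho^d/A\le P(B(x,\rho))\le A\rho^d$.

The sampling density need not be smooth. We write $\mathcal M_t$ for the support of $P_t$.

Let $W_\infty(P,Q)$ be the least $\epsilon$ for which $P$ and $Q$ have a coupling with $\|v-v'\|_\infty\le\epsilon$ almost surely. A *stream* has a change-point $\kappa\le\infty$ and satisfies

$$W_\infty(P_t,P_{t+1})\le\delta\qquad\text{for all }t\ne\kappa,$$

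where $\delta>0$. Its noise has one unknown law for $t\le\kappa$ and one for $t>\kappa$. The stream has a *jump of size $\Delta$* if

$$P_{\kappa+1}\{v:\operatorname{dist}(v,\mathcal M_\kappa)\ge\Delta\}\ge\tfrac12 .$$

A *detector* is a possibly randomized rule that decides at each time, from the data so far, whether to raise an alarm. The quantities that govern the problem are

$$L=\frac D{m^2},\qquad \Delta^*=\max\Big\{\frac1m,\ \delta L,\ (\delta\sqrt L)^{4/(d+12)}\Big\},$$

$$n^*(\Delta)=\frac L\Delta+\frac{\sqrt L}{\Delta^{2+d/4}},\qquad \tau^*(\Delta)=L+\frac{\sqrt L}{\Delta^{2+d/4}} .$$

Throughout, $c$ and $C$ are positive constants that depend only on $d$ and $A$ and may change from line to line. Constants with subscripts are fixed.

## III. Comparing Manifolds without Estimating Them

Let $y_t$ equal $x_t/p$ on $\Omega_t$ and zero elsewhere, and put $\xi_t=y_t-v_t$. Given $v_t$, the coordinates of $\xi_t$ are independent and centered, with variance at most $2/p$. For fixed $z$ and $s\ne t$, conditionally on $v_s$ and $v_t$, it follows that

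$$\mathbb E\langle\xi_t,z\rangle^2\le\frac{2\|z\|^2}m,\qquad \mathbb E\langle\xi_s,\xi_t\rangle^2\le4L. \tag{1}$$

The same bounds hold for $\langle\cdot,\cdot\rangle_J$.

The basic test has a bandwidth $h$ and uses four disjoint blocks of samples. The *Gram block* $\mathcal G$ has $n_0$ samples. The *center*, *reference* and *test* blocks $\mathcal C,\mathcal R,\mathcal S$ have $2n_1$ samples each. A prime denotes the odd-numbered samples of a block, and a double prime the even-numbered ones. We also split the coordinates into sets $I$ and $J$ by independent fair coin flips. The coordinates in $I$ locate a sample on the manifold, and those in $J$ are used for comparison.

### A. Learning coordinates

For $s,t\in\mathcal G$ let $\widehat G_{st}=\langle y_s,y_t\rangle\mathbf 1\{s\ne t\}$. Among positive semidefinite matrices with diagonal entries at most one, find a matrix $H$ that minimizes $\|H-\widehat G\|_{\rm op}$ up to an additive error of one. This is a semidefinite program.

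Let $VV^\top$ be the truncation of $H$ to its $r$ largest eigenvalues, where $r$ is a constant. The rows $V_s\in\mathbb R^r$ satisfy $|V_s|\le1$. Define

$$\Phi x=\frac2{n_0}\sum_{s\in\mathcal G}V_s\langle y_s,x\rangle_I=\sum_{j=1}^D\phi_jx_j,\qquad \theta_t=\Phi y_t. \tag{2}$$

The rows of $\Phi$ may vanish on almost all coordinates, so they need not resemble principal directions of the data. We will show that $\Phi$ is nevertheless bi-Lipschitz on the manifold, and that $\theta_t$ is within $h$ of $\Phi v_t$.

### B. Cells and centers

For each *cell* $g\in h\mathbb Z^r$ let

$$\psi_g(\theta)=\prod_{i=1}^r\big(1-|\theta_i-g_i|/h\big)_+ .$$

These functions sum to one and are $\sqrt r/h$-Lipschitz. Sample $s$ *touches* $g$ if $\psi_g(\theta_s)>0$. Each sample touches at most $2^r$ cells.

Drift moves mass between neighboring cells. To prevent this from imitating a jump, we center the data in each cell. We look for local linear weights $(\lambda_a)_{a\in\mathcal C'}$ satisfying

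$$\begin{gathered}\sum_a\lambda_a=1,\qquad\sum_a|\lambda_a|\le2,\qquad|\lambda_a|\le\frac{C_1}{n_1h^{d/2}},\\ \lambda_a=0\ \text{ if }|\theta_a-g|>C_1\sqrt h,\qquad\Big\|\sum_a\lambda_a\theta_a-g\Big\|_\infty\le C_1h .\end{gathered}\tag{3}$$

We solve the same linear program for $\mathcal C''$, choosing solutions by a fixed rule. If either program is infeasible, both weight vectors are set to zero. The two centers $\hat c_g'$ and $\hat c_g''$ are the corresponding sums $\sum_a\lambda_ay_a$. They are very noisy as vectors, and only their conditional means need to be accurate.

### C. The statistic

Let $\varepsilon_s=1$ on $\mathcal S$ and $\varepsilon_s=-1$ on $\mathcal R$. Define

$$F'=\frac1{n_1}\sum_{s\in\mathcal R'\cup\mathcal S'}\varepsilon_s\Big(\psi_g(\theta_s)(y_s-\hat c_g'),\ \ C_2h\,\psi_g(\theta_s)\Big)_g. \tag{4}$$

We regard $F'$ as a vector in the Hilbert space with squared norm $\|(\beta_g,a_g)_g\|^2=\sum_g(\|\beta_g\|_J^2+a_g^2)$. Define $F''$ in the same way from the even-numbered samples.

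> **Algorithm 1 (basic test).**
> 1. Draw $I$ and $J$, and compute $\Phi$ from $\mathcal G$.
> 2. Compute $\theta_s$ for $s\in\mathcal C\cup\mathcal R\cup\mathcal S$.
> 3. Solve (3) for each cell touched by $\mathcal R\cup\mathcal S$.
> 4. Reject if $\Lambda=\langle F',F''\rangle\ge c_3h^{d+4}$.

### D. Choice of parameters

Let $\gamma\ge2$ be the target average run length, and put $\ell=\log(D\gamma)$. For a target jump size $\Delta\le1$ we take

$$h^2=c_1\Delta,\qquad n_0=2\big\lceil C_*\ell^3L/h^2\big\rceil,\qquad n_1=\big\lceil C_*\sqrt L\,h^{-4-d/2}\big\rceil. \tag{5}$$

At this bandwidth, the manifold bends by less than $\Delta$ within a cell. We also set $b=1/(96A^2)$ and $a_0=(b/2)^d/A$. The remaining constants are fixed in the proof in the order $r,C_1,C_2,c_1,c_3,c_2,C_*$, where $c_2$ is the drift tolerance in Proposition 1 below.

## IV. Change-Point Detection

A small jump leaves the old coordinates usable, so the Gram block can precede the change. A large jump may introduce new directions, and the Gram block must then include data from after the change. We therefore run two tests.

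> **Algorithm 2 (detector).** Let $R=\lceil8\log(4\gamma)\rceil$. At time $t$:
> 1. Split the data into $R$ substreams according to the time index modulo $R$.
> 2. *Fine test:* on the most recent samples of each substream, run Algorithm 1 with target $\Delta$ and consecutive blocks in the order $\mathcal G,\mathcal C,\mathcal R,\mathcal S$.
> 3. *Coarse test:* do the same with target $b/2$ and the order $\mathcal C,\mathcal R,\mathcal G,\mathcal S$.
> 4. Raise an alarm if either test rejects in at least half of the substreams.

The substreams use independent coin flips. A test is skipped until its blocks fit in every substream. For fixed $d$ and $A$, the work per step is polynomial in $D$, $1/\Delta$ and $\log\gamma$.

## V. Performance Analysis

### A. False alarms and delay

**Theorem 1.** *Suppose $C\ell^4\Delta^*\le\Delta\le1$. For every stream, Algorithm 2 has the following properties.*

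*(a) At each time $t\le\kappa$, it raises an alarm with probability at most $1/(2\gamma)$. In particular, if there is no change, the expected time of the first alarm is at least $\gamma$.*

*(b) If there is a jump of size $\Delta$ at a time $\kappa\ge C\ell^4n^*(\Delta)$, then with probability at least $1-1/\gamma$ it raises an alarm in $(\kappa,\ \kappa+C\ell^4\tau^*(\Delta)]$.*

The proof is in Appendices A–C. The next three theorems are proved in Appendix D. They assume $A\ge A_0(d)$ and $D\ge C$, and they place no restriction on computation.

### B. The detection boundary

**Theorem 2.** *Let $\kappa<n$ and $\ell_n=\log(Dn)$. Suppose that $D\ge C\ell_n$ and $1/D\le\Delta\le c\ell_n^{-2}$, and that*

$$\Delta\le c\,\ell_n^{-2}\Delta^*\qquad\text{or}\qquad n\le c\,\ell_n^{-C}n^*(\Delta).$$

*For every detector there is a stream $\mathbb P_0$ without change and a stream $\mathbb P_1$ with a jump of size $\Delta$ at $\kappa$, both with standard white Gaussian noise at all times, such that*

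$$\mathbb P_1\{\text{alarm in }(\kappa,n]\}\le\mathbb P_0\{\text{alarm in }(\kappa,n]\}+\tfrac14 . \tag{6}$$

Below $\Delta^*$, up to logarithmic factors, even a wait that is an arbitrary polynomial in $D$ does not help. Above it, $n^*(\Delta)$ samples are needed in total, however slow the drift.

The three terms of $\Delta^*$ have the following meaning. A manifold of bounded curvature can hide a displacement $\Delta$ in oscillations of wavelength $\sqrt\Delta$. To see them, one must locate a sample to that precision, which takes about $1/\Delta$ useful entries. A sample has $m$ entries, and this gives the first term. An entry is useful only if its coordinate is also observed within about $1/\delta$ steps. At most about $1/(\delta L)$ entries qualify, and this gives the second term. Finally, comparing the two manifolds takes $\sqrt L\Delta^{-2-d/4}$ samples, during which the drift must stay below $\Delta$. This gives the third term.

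### C. Optimality of the delay

**Theorem 3.** *Let $1/D\le\Delta\le c(\log D)^{-2}$, let $\kappa$ be arbitrary, and suppose $1\le n-\kappa\le c(\log D)^{-C}\tau^*(\Delta)$. For every detector there is a stream $\mathbb P_0$ without change and a stream $\mathbb P_1$ with a jump of size $\Delta$ at $\kappa$, both without drift, for which (6) holds.*

Hence a detector satisfying Theorem 1(a) with $\gamma\ge2(n-\kappa)$ misses this deadline with probability at least $1/2$ on some stream. Unlike Theorem 2, this result uses the freedom of the noise law to change at $\kappa$.

### D. Impossibility of tracking

**Theorem 4.** *Let $\delta\ge\pi m/D$. For every $t$ and every $\hat x\in\mathbb R^D$ computed from the first $t$ observations, there is a stream without change on which $\operatorname{dist}(\hat x,\mathcal M_t)\ge c$ with probability at least $3/4$.*

## VI. Examples

We ignore logarithmic factors in this section.

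### A. Detection beyond the tracking limit

Fix $\epsilon>0$, and let $m\ge D^\epsilon$ and $\pi m/D\le\delta\le D^{-\epsilon}m^2/D$. By Theorem 4, every tracker has worst-case error comparable to the diameter of the manifold. Yet $\Delta^*$ tends to zero polynomially in $D$.

For instance, take $m=D^{2/5}$ and $\delta=D^{-1/2}$. Jumps down to size $D^{-8/(5d+60)}$ are detectable. A jump of constant size is detected after $D^{1/5}$ samples, whereas seeing a constant fraction of the coordinates takes $D^{3/5}$ samples.

### B. Dimension-free delay

At $m=\sqrt D$ we have $L=1$. The boundary is $\max\{D^{-1/2},\delta^{4/(d+12)}\}$ for $\delta\le1$, and the delay is $\Delta^{-2-d/4}$. Observing a fraction $D^{-1/2}$ of the entries thus removes all polynomial dependence of the delay on $D$. By Theorem 3, no polynomially smaller fraction does so.

## VII. Conclusions

For highly incomplete data, we have determined the detection boundary, the sample requirement and the delay for a drifting manifold, up to logarithmic factors. Detection tolerates drift about $m$ times faster than the rate at which tracking becomes impossible.

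Some questions remain open. For $m>\sqrt D$, Theorem 1 applies after discarding entries at random, but we do not claim that it is optimal. If the noise law is known and never changes, the boundary is the same, but shorter delays may be possible well above it. Finally, our constants are large, and we have not evaluated the procedure numerically.

## Appendix A. Geometry

Let $\mathcal U(\mathcal M)$ consist of the unit tangent vectors of $\mathcal M$ and its unit secants $(x'-x)/\|x'-x\|$. Put $\epsilon_0=1/(8\sqrt d)$ and $\rho_0=1/(4A\sqrt d)$.

**Lemma 1.** *Let $P\in\mathcal F$ have support $\mathcal M$, and let $x\in\mathcal M$.*

*(a) We have $\|x'-x\|_\infty\le3A\|x'-x\|$ for $x'\in\mathcal M$. For $\rho\le1$, $\mathcal M$ has a $\rho$-net of size at most $C\rho^{-d}$.*

*(b) Let $z=\sum\lambda_iz_i$, where $z_i\in\mathcal M\cap B(x,\rho)$, $\sum\lambda_i=1$ and $\sum|\lambda_i|\le2$. Then $\|\Pi_x^\perp(z-x)\|_\infty\le2A\rho^2$ and $\operatorname{dist}(z,\mathcal M)\le6A\rho^2$. The same holds for the mean of a distribution on $\mathcal M\cap B(x,\rho)$.*

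*(c) For $\rho\le\rho_0$ there are $x^0,\dots,x^d\in\mathcal M\cap B(x,\rho)$ with the following property. Whenever $\|z_i-x^i\|\le\epsilon_0\rho$ for all $i$, there are $\lambda_i$ with $\sum\lambda_i=1$, $\sum|\lambda_i|\le2$ and $\Pi_x(\sum\lambda_iz_i-x)=0$.*

*(d) The set $\mathcal U(\mathcal M)$ has an $\epsilon$-net in $\|\cdot\|_\infty$ whose size is bounded in terms of $\epsilon,d,A$. Each $e\in\mathcal U(\mathcal M)$ satisfies $\max_{z\in\mathcal M}|\langle e,z\rangle|\ge4b$.*

*Proof.* Part (a) follows from (A1)–(A3), since $\mathcal M$ has diameter at most 2.

By (A2), unit-speed geodesics have acceleration at most $2A$. Hence, for all $u\in T_x$,

$$\|\exp_xu-x\|\le\|u\|,\qquad\|\exp_xu-x-u\|\le A\|u\|^2. \tag{7}$$

Part (b) follows from (A2), and from (7) with $u=\Pi_x(z-x)$.

For (c), take $x^0=x$ and $x^i=\exp_x(\rho u_i)$, where $u_1,\dots,u_d$ is an orthonormal basis of $T_x$. The vector $\Pi_x(z_i-z_0)/\rho$ is within $2\epsilon_0+A\rho\le1/(2\sqrt d)$ of $u_i$. So the system

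$$\sum_{i\ge1}\lambda_i\Pi_x(z_i-z_0)=\Pi_x(x-z_0)$$

has a solution with $\sum_{i\ge1}|\lambda_i|\le2\sqrt d\,\epsilon_0=1/4$. Set $\lambda_0=1-\sum_{i\ge1}\lambda_i$.

For (d), fix $\rho\le1$. A unit secant from a chord shorter than $\rho$ is within $A\rho$, in $\|\cdot\|_\infty$, of a tangent vector $u$ with $\|u\|\le1$. For any such $u\in T_z$, (7), (A1) and (A2) give $\|(\exp_z(\rho u)-z)/\rho-u\|_\infty\le2A^2\rho$. Every $e\in\mathcal U(\mathcal M)$ is therefore within $3A^2\rho$, in $\|\cdot\|_\infty$, of some $(z'-z)/s$ with $z,z'\in\mathcal M$ and $\rho\le s\le2$. Together with (a), this gives the nets. It also gives

$$1=\langle e,e\rangle\le3A^2\rho+\frac2\rho\max_{z\in\mathcal M}|\langle e,z\rangle|.$$

Take $\rho=1/(6A^2)$. ∎

## Appendix B. Analysis of the Basic Test

Let $P,Q\in\mathcal F$ have supports $\mathcal M,\mathcal M'$. We use the parameters (5) and the following hypotheses.

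- **(H1)** $mh^2\ge C_*\ell^2$.
- **(H2)** For each of $\mathcal M$ and $\mathcal M'$, there are at least $n_0/2$ indices $s\in\mathcal G$ such that this set lies in the $2b$-neighborhood of $\mathcal M_s$.
- **(H3)** $W_\infty(P_s,P)\le c_2h^2$ on $\mathcal C\cup\mathcal R$, and $W_\infty(P_s,Q)\le c_2h^2$ on $\mathcal S$. Within each of $\mathcal R$ and $\mathcal S$, the noise law is constant and consecutive laws $P_s$ are within $c_2h^3$ in $W_\infty$.

**Proposition 1.** *Assume (H1)–(H3).*

*(i) If $P=Q$ and the noise law is constant on $\mathcal R\cup\mathcal S$, Algorithm 1 rejects with probability at most $1/4$.*

*(ii) If $Q\{\operatorname{dist}(v,\mathcal M)\ge\Delta\}\ge a_0$, it rejects with probability at least $3/4$.*

In this appendix, unnumbered constants do not depend on $c_1$, $c_2$ or $C_*$. We take $c_2\le1$ and $c_1\le b/2$, with $c_1$ small enough that every radius to which we apply Lemma 1(c) is at most $\rho_0$. By (H1), the numbers $1/h$, $n_0$ and $n_1$ are at most $D^C$.

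### A. The embedding

**Lemma 2.** *With probability at least $0.95$ over $\mathcal G$ and $I$, the following hold.*

- *(E1) $\sum_j|\phi_j|\le C$, and hence $|\Phi x|\le C\|x\|_\infty$.*
- *(E2) $\max_j|\phi_j|\le p\eta$, where $\eta=Ch^2/(C_*\ell)$.*
- *(E3) $|\Phi e|\ge c$ and $\|e\|_J\ge1/2$ for all $e\in\mathcal U(\mathcal M)\cup\mathcal U(\mathcal M')$.*
- *(E4) In case (ii), $Q\{\operatorname{dist}_J(v,\mathcal M)\ge\Delta/4\}\ge a_0/2$.*

*Proof.* We show that each statement holds with probability at least $0.99$, the third on the event (E1).

We have $\mathbb E\sum_j|\phi_j|\le2(n_0D)^{-1}\sum_{s,j}\mathbb E|y_{sj}|\le4$. Markov's inequality gives (E1).

Let $N_j$ count the samples of $\mathcal G$ that observe coordinate $j$, and let $X=\max_{s\in\mathcal G,j}|x_{sj}|$. Binomial and sub-Gaussian tail bounds give

$$\big(\mathbb E\max_jN_j^2\big)^{1/2}\le C(n_0p+\ell),\qquad(\mathbb EX^4)^{1/4}\le C\sqrt\ell. \tag{8}$$

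Since $|\phi_j|\le2N_jX/(n_0m)$, we obtain $\max_j|\phi_j|/p\le C\sqrt\ell\,(1/m+\ell L/n_0)$ with the required probability. This implies (E2).

For (E3), let $G_{st}=\langle v_s,v_t\rangle$. We first bound $\widehat G-G$, conditionally on the $v_s$. Its diagonal has norm at most one. By (1), its part linear in $\xi$ has expected Frobenius norm at most $Cn_0/\sqrt m$.

The quadratic part is $\sum_jY_j$, where $(Y_j)_{st}=D^{-1}\xi_{sj}\xi_{tj}\mathbf 1\{s\ne t\}$. For independent centered symmetric matrices of order $n_0$, the inequality of [19] states that

$$\mathbb E\Big\|\sum_jY_j\Big\|_{\rm op}\le C\sqrt{\log2n_0}\,\Big\|\sum_j\mathbb EY_j^2\Big\|_{\rm op}^{1/2}+C\log(2n_0)\Big(\mathbb E\max_j\|Y_j\|_{\rm op}^2\Big)^{1/2}.$$

Here $\sum_j\mathbb EY_j^2$ is diagonal, with entries at most $4n_0L$. Also $\|Y_j\|_{\rm op}\le D^{-1}\sum_s\xi_{sj}^2\le2n_0/D+2LN_jX^2$, and $X$ is independent of the $N_j$. By (8), (5) and (H1),

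$$\frac{\mathbb E\|\widehat G-G\|_{\rm op}}{n_0}\le C\Big(\frac1{\sqrt m}+\sqrt{\frac{\ell L}{n_0}}+\frac{\ell^2}m+\frac{\ell^3L}{n_0}\Big)\le\frac C{\sqrt{C_*}} .$$

Put $k_0=b^{d+2}/(4A)$ and $r=\lceil4/k_0\rceil$. The matrix $G$ is feasible for the semidefinite program, and $\operatorname{tr}H\le n_0$. So, with probability tending to one as $C_*$ grows,

$$\|VV^\top-G\|_{\rm op}\le\frac{n_0}r+2\|\widehat G-G\|_{\rm op}+1\le\frac{k_0n_0}2. \tag{9}$$

Fix $e\in\mathcal U(\mathcal M)\cup\mathcal U(\mathcal M')$, and let $\alpha_s=\langle v_s,e\rangle\in[-1,1]$. By Lemma 1(d) and (H2), at least half of the $\mathcal M_s$ contain a point $z$ with $|\langle z,e\rangle|\ge2b$. Applying (A3) to $B(z,b)$ gives $\mathbb E|\alpha|^2\ge2k_0n_0$. Thus $|\alpha|^2\ge k_0n_0$ except with probability $C/n_0$. Moreover,

$$\alpha^\top G\alpha=\Big\|\sum_s\alpha_sv_s\Big\|^2\ge\Big\langle\sum_s\alpha_sv_s,e\Big\rangle^2=|\alpha|^4 .$$

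With (9), this yields $|V^\top\alpha|^2\ge k_0^2n_0^2/2$.

Now $\Phi e=V^\top\hat\alpha/n_0$, where $\hat\alpha_s=2\langle y_s,e\rangle_I$. Independence across coordinates gives $\mathbb E(\hat\alpha_s-\alpha_s)^2\le4/m$. Since $|V_s|\le1$,

$$|\Phi e-V^\top\alpha/n_0|\le n_0^{-1}\sum_s|\hat\alpha_s-\alpha_s|,$$

however $V$ depends on the data. On the event (9), we conclude that $|\Phi e|\ge k_0/2$ except with probability $C/m+C/n_0$. Also, $\|e\|_J^2$ has mean $1/2$ and variance at most $C/D$, so $\|e\|_J\ge0.6$ except with probability $C/D$. Take a union bound over a sufficiently fine net from Lemma 1(d), whose size is constant. Then (E1) extends the bounds to all $e$, which proves (E3).

For (E4), fix $v\in\mathcal M'$ with $\operatorname{dist}(v,\mathcal M)\ge\Delta$. For $x\in\mathcal M$, the variable $\|v-x\|_J^2$ is a sum of independent terms in $[0,4/D]$ with mean at least $\Delta^2/2$. It falls below $\Delta^2/4$ with probability at most $e^{-D\Delta^2/64}$. A $\Delta/4$-net of $\mathcal M$ gives

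$$\mathbb P\{\operatorname{dist}_J(v,\mathcal M)<\Delta/4\}\le C\Delta^{-d}e^{-D\Delta^2/64}.$$

This is as small as we wish, since $D\Delta^2\ge(mh^2)^2\ge C_*^2\ell^4$. Integrate over $v\sim Q$ and apply Markov's inequality. ∎

From now on we fix $\Phi$ and $I$ satisfying Lemma 2. Call a sample $s\notin\mathcal G$ *good* if

$$|\theta_s-\Phi v_s|\le h\qquad\text{and}\qquad p^{-1}\sum_{j\in\Omega_s}|\phi_j|\le\sum_j|\phi_j|+1 .$$

Given $v_s$, we have $\mathbb E|\xi_{sj}|^k\le k!\,C^kp^{1-k}$ for $k\ge2$. By (E1) and (E2), $\sum_j\mathbb E|\phi_j\xi_{sj}|^k\le k!\,C^k\eta^{k-1}$. The centered terms of the second sum satisfy the same bound. By Bernstein's inequality, a sample fails to be good with probability at most

$$\epsilon_{\rm b}=Ce^{-ch^2/\eta}\le CD^{-cC_*}.$$

We take $C_*$ large enough that $\epsilon_{\rm b}\le c_2h^{d+2}$ and $n_1\epsilon_{\rm b}\le10^{-3}$.

Using (H3), couple each $v_s$ to a point $\bar v_s$ with $\|v_s-\bar v_s\|_\infty\le c_2h^2$. Here $\bar v_s\sim P$ on $\mathcal C\cup\mathcal R$ and $\bar v_s\sim Q$ on $\mathcal S$. A good sample satisfies $|\theta_s-\Phi\bar v_s|\le Ch$. Fix $C_0$ so that $|\Phi\bar v_s-g|\le C_0h$ whenever a good sample $s$ touches $g$. By (E3) and (A3),

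$$\sup_{\theta\in\mathbb R^r}\mathbb P\{|\theta_s-\theta|\le2\sqrt r\,h\}\le Ch^d. \tag{10}$$

### B. The centers

Let $c_g'$ and $c_g''$ be the centers with $y_a$ replaced by $v_a$. Their norms are at most 2.

**Lemma 3.** *For a suitable $C_1$, the following hold with probability at least $0.99$. For all $g$, $\|c_g'-c_g''\|\le Ch$. If $x\in\mathcal M$ and $|\Phi x-g|\le C_0h$, then both centers are within $Ch$ of $x$.*

*Proof.* Let $\rho=\sqrt h$, so that $n_1\rho^d\ge C_*h^{-4}$. Apply Chernoff's bound over an $\epsilon_0\rho/2$-net of $\mathcal M$. With probability at least $0.99$, all samples in $\mathcal C$ are good, and every ball of radius $\epsilon_0\rho$ centered on $\mathcal M$ contains at least $cn_1\rho^d$ points $\bar v_a$ from each half of $\mathcal C$. We work on this event.

Suppose $|\Phi x-g|\le C_0h$. For either half, apply Lemma 1(c), with $z_i$ the average of its points $\bar v_a$ in $B(x^i,\epsilon_0\rho)$. We obtain weights that sum to one, have absolute sum at most 2, are bounded by $C/(n_1\rho^d)$, and are supported on $\bar v_a\in B(x,2\rho)$. By Lemma 1(b), $\|\sum\lambda_a\bar v_a-x\|_\infty\le8Ah$. By (E1) and Lemma 1(a), these weights satisfy (3) when $C_1$ is large enough. So both programs are feasible.

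Now take any $g$ for which both are feasible. Let $z$ and $\tilde z$ be the two sums $\sum\lambda_a\bar v_a$ for the selected solutions. By (3) and (E3), all the points $\bar v_a$ involved lie within $C\rho$ of one of them, say $\tilde x$. Lemma 1(b) gives $z-\tilde z=u+\nu$, with $u\in T_{\tilde x}$ and $\|\nu\|_\infty\le Ch$. By (3), $|\Phi(z-\tilde z)|\le Ch$. Therefore

$$c\|u\|\le|\Phi u|\le|\Phi(z-\tilde z)|+C\|\nu\|_\infty\le Ch,$$

and $\|z-\tilde z\|\le Ch$. The same argument applies with $\tilde z=x$ when $|\Phi x-g|\le C_0h$. Replacing $\bar v_a$ by $v_a$ moves each sum by at most $2h^2$. If either program is infeasible, both centers are zero. ∎

We now also condition on $(v_a,\bar v_a,\theta_a)_{a\in\mathcal C}$ and assume the conclusions of Lemma 3. Then $F'$ and $F''$ are independent. Given $v_s$, the variable $\theta_s$ is independent of the coordinates of $\xi_s$ in $J$. Hence $\mu'=\mathbb EF'$ is

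$$\mu'=\frac1{n_1}\sum_{s\in\mathcal R'\cup\mathcal S'}\varepsilon_s\,\mathbb E\bar f_s,\qquad\bar f_s=\big(\psi_g(\theta_s)(v_s-c_g'),\ C_2h\,\psi_g(\theta_s)\big)_g .$$

Write $\mu'=(\beta_g,C_2ha_g)_g$, and define $\mu''=\mathbb EF''$. Then $\mathbb E\Lambda=\langle\mu',\mu''\rangle$. We fix $C_2\ge1$ so that Lemma 3 gives $\|c_g'-c_g''\|\le C_2h/4$.

### C. The variance

**Lemma 4.** *With $\omega=Ch^{d+4}/C_*$, we have $\operatorname{Var}\Lambda\le\omega(\|\mu'\|^2+\|\mu''\|^2)+\omega^2$.*

*Proof.* Let $\Sigma'$ and $\Sigma''$ be the covariance operators of $F'$ and $F''$. Then

$$\operatorname{Var}\Lambda=\langle\mu',\Sigma''\mu'\rangle+\langle\mu'',\Sigma'\mu''\rangle+\operatorname{tr}(\Sigma'\Sigma'').$$

By (5) and symmetry, it suffices to prove $\|\Sigma'\|_{\rm HS}\le C\sqrt{Lh^d}/n_1$. We use the identity $\|\mathbb E(f\otimes f)\|_{\rm HS}^2=\mathbb E\langle f,f^*\rangle^2$, where a star denotes an independent copy.

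Write $F'=F_1-F_2$. Here $F_1=n_1^{-1}\sum\varepsilon_sf_s$ is (4) with $c_g'$ in place of $\hat c_g'$, and

$$F_2=(\hat a_g\zeta_g,0)_g,\qquad\hat a_g=\frac1{n_1}\sum_s\varepsilon_s\psi_g(\theta_s),\qquad\zeta_g=\hat c_g'-c_g' .$$

Given the reference and test samples, $F_2$ has mean zero. So the covariances of $F_1$ and $F_2$ add.

The product $\langle f_s,f_s^*\rangle$ vanishes unless $|\theta_s-\theta_s^*|\le2\sqrt r\,h$. Otherwise it has at most $2^r$ nonzero terms. Each has conditional second moment at most $CL$, by (1) and $L\ge1$. Thus (10) gives $\mathbb E\langle f_s,f_s^*\rangle^2\le CLh^d$. The $f_s$ are independent, so the bound holds for $F_1$.

For $F_2$, (1) and (3) give

$$\mathbb E\langle\zeta_g,\zeta_g^*\rangle_J^2\le4L\Big(\sum_a\lambda_a^2\Big)^2\le\frac{CL}{n_1^2h^d}.$$

Also $\sum_g|\hat a_g\hat a_g^*|\le n_1^{-2}\sum_{s,t}\mathbf 1\{|\theta_s-\theta_t^*|\le2\sqrt r\,h\}$. By (10), each indicator has mean at most $Ch^d$. The product of two distinct indicators has mean at most $Ch^{2d}$, as is seen by conditioning on the shared sample if there is one. Minkowski's inequality now gives

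$$\mathbb E\langle F_2,F_2^*\rangle^2\le\frac{CL}{n_1^2h^d}\Big(h^{2d}+\frac{h^d}{n_1^2}\Big)\le\frac{CLh^d}{n_1^2},$$

since $n_1^2h^d\ge1$. ∎

### D. The effect of drift

**Lemma 5.** *We have $\|\mu'-\mu''\|\le\|\mu'\|/4+Cc_2h^{2+d/2}$. In case (i), both $\|\mu'\|$ and $\|\mu''\|$ are at most $Cc_2h^{2+d/2}$.*

*Proof.* Let $s,t\in\mathcal R\cup\mathcal S$ have the same noise law, with $W_\infty(P_s,P_t)\le\epsilon$. Couple them using the same mask and noise. If both are good, then $|\theta_s-\theta_t|\le C\epsilon$.

Compute $\bar f_s$ and $\bar f_t$ with the same centers $c_g$, from either half. When both samples are good, the $g$th component of $\bar f_s-\bar f_t$ has norm at most

$$C\epsilon\big(1+\|v_s-c_g\|/h\big)\,\mathbf 1\{s\text{ or }t\text{ touches }g\}. \tag{11}$$

Let $\pi_g$ be the probability that $s$ or $t$ touches $g$. Then $\pi_g\le Ch^d$ and $\sum_g\pi_g\le2^{r+1}$, so $\sum_g\pi_g^2\le Ch^d$. Since $\|\bar f_s\|\le C$ always,

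$$\|\mathbb E\bar f_s-\mathbb E\bar f_t\|\le C\epsilon h^{d/2-1}+C\epsilon_{\rm b}.$$

Apply this to consecutive odd and even samples, with $\epsilon=c_2h^3$ and the centers $c_g''$. Replacing $c_g'$ by $c_g''$ in $\mu'$ changes it by at most $(C_2h/4)(\sum_ga_g^2)^{1/2}\le\|\mu'\|/4$. This proves the first claim.

In case (i), pair each reference sample with a test sample of the same parity, and take $\epsilon=2c_2h^2$. Both samples are now near $\mathcal M$, so Lemma 3 gives $\|v_s-c_g\|\le Ch$ for every cell that contributes to (11). The bound improves to $C\epsilon h^{d/2}+C\epsilon_{\rm b}$, which proves the second claim. ∎

### E. The effect of a jump

The two manifolds may cross inside a cell, and their local means may then agree. The next lemma shows that this cannot happen in almost all cells.

**Lemma 6.** *In case (ii), if $c_1$ is small enough, then $\|\mu'\|\ge ch^{2+d/2}$.*

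*Proof.* Insert the indicator that $s$ is good into each expectation defining $\mu'$. This changes $\mu'$ by at most $C\epsilon_{\rm b}$, which is negligible for large $C_*$. In this proof, $\mu'$, $\beta_g$ and $a_g$ denote the modified quantities.

Let $q_g^+=n_1^{-1}\sum_{s\in\mathcal S'}\mathbb E[\psi_g(\theta_s)\mathbf 1\{s\text{ good}\}]$, and let $v_g^+$ be the mean of the $v_s$ under the same weights. Define $q_g^-$ and $v_g^-$ from $\mathcal R'$. Then $a_g=q_g^+-q_g^-$. When both masses are positive,

$$\beta_g=q_g^+(v_g^+-v_g^-)+a_g(v_g^--c_g'). \tag{12}$$

*Step 1: a cell with little signal contains a point close to $\mathcal M$.* Call $g$ *quiet* if $\|\beta_g\|_J+h|a_g|<h^2q_g^+$. For a quiet cell, both masses are positive, and Lemma 3 gives $\|v_g^--c_g'\|\le Ch$. Then (12) gives $\|v_g^+-v_g^-\|_J\le Ch^2$.

By (E3), the possible values of $\bar v_s$ for good test samples touching $g$ form a subset of $\mathcal M'$ of diameter at most $Ch$. By Lemma 1(b), $v_g^+$ is within $Ch^2$ of a point $z_g\in\mathcal M'$. In the same way, $v_g^-$ is within $Ch^2$ of $\mathcal M$. So there are constants $C_3,C_4$ such that

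$$z_g\in\mathcal N:=\{z\in\mathcal M':\operatorname{dist}_J(z,\mathcal M)\le C_3h^2\},$$

and every good test sample touching $g$ has $\|\bar v_s-z_g\|\le C_4h$. Define

$$\Gamma=\{v\in\mathcal M':\operatorname{dist}(v,\mathcal N)>C_4h\}.$$

A good test sample with $\bar v_s\in\Gamma$ touches no quiet cell.

*Step 2: $Q(\Gamma)\ge c$.* Let $v\in\mathcal M'$ satisfy $\operatorname{dist}_J(v,\mathcal M)\ge\Delta/4$. Put $\rho=(C_4+1)h/\epsilon_0$, and take the points $x^0,\dots,x^d\in\mathcal M'$ given by Lemma 1(c) at $v$.

Suppose each $x^i$ is within $\epsilon_0\rho$ of some $z_i\in\mathcal N$. By Lemma 1(b) and (c), $v$ is within $Ch^2$ of an affine combination $\sum\lambda_iz_i$ with $\sum|\lambda_i|\le2$. Choose $\tilde z_i\in\mathcal M$ with $\|z_i-\tilde z_i\|_J\le C_3h^2$. By (E3),

$$\|\tilde z_i-\tilde z_0\|\le2\|\tilde z_i-\tilde z_0\|_J\le Ch .$$

So $\sum\lambda_i\tilde z_i$ is within $Ch^2$ of $\mathcal M$, by Lemma 1(b). Hence $\operatorname{dist}_J(v,\mathcal M)\le Ch^2=Cc_1\Delta$, a contradiction when $c_1$ is small.

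Some $x^i$ is therefore farther than $(C_4+1)h$ from $\mathcal N$, and $\mathcal M'\cap B(x^i,h)\subseteq\Gamma$. By (A3), $Q(\Gamma\cap B(v,\rho+h))\ge h^d/A$. Integrate over these $v$ with respect to $Q$. By (E4), Fubini's theorem and (A3),

$$A(\rho+h)^d\,Q(\Gamma)\ge\frac{a_0h^d}{2A}.$$

Thus $Q(\Gamma)\ge c$.

*Step 3: summation.* The cells that are not quiet have total $q^+$-mass at least $Q(\Gamma)-\epsilon_{\rm b}\ge c$. Therefore

$$\sum_{g:\,q_g^+>0}\big(\|\beta_g\|_J+h|a_g|\big)\ge ch^2 .$$

All cells in this sum lie within $C_0h$ of $\Phi\mathcal M'$. By Lemma 1(a) and (E1), there are at most $Ch^{-d}$ of them. The Cauchy–Schwarz inequality completes the proof. ∎

### F. Proof of Proposition 1

Choose $c_3$ so that Lemma 6 reads $\|\mu'\|^2\ge4c_3h^{d+4}$. For small enough $c_2$, Lemma 5 then gives the following.

- In case (i), $\|\mu'\|^2$ and $\|\mu''\|^2$ are at most $c_3h^{d+4}/2$, and so is $\mathbb E\Lambda$.
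- In case (ii), $\|\mu'-\mu''\|\le\|\mu'\|/2$, and so $\mathbb E\Lambda\ge\|\mu'\|^2/2\ge2c_3h^{d+4}$.

By Lemma 4 and Chebyshev's inequality, the conditional error probability is at most $0.1$ in both cases once $C_*$ is large. Adding the failure probabilities of Lemmas 2 and 3 gives less than $1/4$. ∎

## Appendix C. Proof of Theorem 1

Each substream drifts by at most $R\delta$ per step, except across the change. Since $R\le C\ell$, the assumption $C\ell^4\Delta^*\le\Delta\le1$ gives (H1) for both tests. With (5), it also gives

$$\text{fine test:}\quad6n_1R\delta\le c_2h^2,\qquad(n_0+6n_1)R\delta\le b;$$

$$\text{coarse test:}\quad(n_0+6n_1)R\delta\le c_2h^2\le b .$$

The first inequality uses the third term of $\Delta^*$, and the bounds involving $n_0$ use the second. For both tests $R\delta\le c_2h^3$, because $n_1\ge1/h$.

For (a), let $t\le\kappa$. Proposition 1(i) applies in every substream with $P=Q=P_t$. The substreams are independent, so by Hoeffding's inequality each of the two votes errs with probability at most $e^{-R/8}\le1/(4\gamma)$. If $\kappa=\infty$, the expected time of the first alarm is therefore at least $\sum_{t\ge0}(1-t/(2\gamma))_+\ge\gamma$.

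For (b), take $P=P_\kappa$ and $Q=P_{\kappa+1}$. The condition on $\kappa$ ensures that all blocks fit. There are two cases.

Suppose first that $\mathcal M'$ lies in the $b$-neighborhood of $\mathcal M$. Consider the fine test at time $\kappa+2n_1R$. In each substream, the post-change samples are exactly $\mathcal S$. Both $\mathcal M$ and $\mathcal M'$ lie in the $2b$-neighborhood of every $\mathcal M_s$ with $s\in\mathcal G$. So Proposition 1(ii) applies. The delay is at most $C\ell\sqrt L\Delta^{-2-d/4}$.

Otherwise, some point of $\mathcal M'$ is farther than $b$ from $\mathcal M$. By (A3), $Q\{\operatorname{dist}(v,\mathcal M)\ge b/2\}\ge a_0$. Consider the coarse test at time $\kappa+(2n_1+n_0/2)R$. In each substream, half of $\mathcal G$ precedes the change and half follows it. So (H2) holds, and Proposition 1(ii) applies with target $b/2$. The delay is at most $C\ell^4L$.

In either case the vote fails with probability at most $1/(4\gamma)$. ∎

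## Appendix D. Proofs of Theorems 2–4

### A. Preliminaries

We construct random streams with and without a jump. Suppose each is admissible with probability at least $0.95$, and the two mixture laws of the first $n$ observations are within $0.1$ in total variation. After conditioning on admissibility, they are within $0.2$. Averaging then yields two admissible streams that satisfy (6).

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Suppose $f:\mathbb T^d\to[-1,1]^D$ is smooth, the first and second derivatives of its coordinates are bounded by $C$, and $\|f(u)-f(u')\|\ge c|u-u'|$. Then the image of the uniform distribution belongs to $\mathcal F(d,A_0)$, where $A_0$ depends only on $d,c,C$. Indeed, (A1) and (A3) follow from the bi-Lipschitz bounds, and (A2) follows from Taylor's theorem and (A1). The same holds for an equal mixture of two such images at distance at least $c$ from each other. All constants in this appendix depend only on $d$.

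Finally, centered Gaussian laws with covariances $\Sigma_0,\Sigma_1\succeq\frac12\mathrm{Id}$ satisfy

$$\operatorname{TV}\le\|\Sigma_0-\Sigma_1\|_F. \tag{13}$$

To see this, put $E=\Sigma_0-\Sigma_1$. The symmetrized Kullback–Leibler divergence is $\frac12\operatorname{tr}(\Sigma_0^{-1}E\Sigma_1^{-1}E)\le2\|E\|_F^2$, and Pinsker's inequality applies.

### B. Proof of Theorem 2: interlaced helices

We first treat the cases in which

$$\Delta\le c\ell_n^{-2}\max\{1/m,\delta L\}\qquad\text{or}\qquad n\le cL/(\ell_n\Delta). \tag{14}$$

*Construction.* Let $a=2\Delta$, $N=\lfloor a^{-1/2}\rfloor$ and $n_\delta=\lceil\pi/\delta\rceil$. Let $v_t=f_t(u_t)$, where the $u_t$ are independent and uniform on $\mathbb T^d$ and

$$f_{tj}(u)=\frac1{2d}\sum_{i=1}^d\cos\big(u_i+\alpha_{ji}(t)\big)+\varepsilon_t\,a\cos\big(Nu_1+\alpha_{j0}(t)\big). \tag{15}$$

Under $\mathbb P_0$ all $\varepsilon_t$ equal one. Under $\mathbb P_1$ they change to $-1$ after $\kappa$.

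The phase processes $\alpha_{ji}$ are independent and run on the clock $t-\mathbf 1\{t>\kappa\}$. At multiples of $n_\delta$, called knots, they take independent uniform values. Between knots they move at constant speed along the shorter arc. They are frozen after time $n$. By rotation invariance each $\alpha_{ji}(t)$ is uniform, and the drift is at most $\pi/n_\delta\le\delta$.

*Admissibility.* The first two derivatives of $f_{tj}$ are bounded because $aN^2\le1$. We can write $f_t=U_t\chi_{\varepsilon_t}$, where

$$\chi_\varepsilon(u)=\Big(\frac{e^{\mathrm iu_1}}{2d},\dots,\frac{e^{\mathrm iu_d}}{2d},\ \varepsilon ae^{\mathrm iNu_1}\Big)\in\mathbb C^{d+1}\cong\mathbb R^{2d+2}.$$

The rows of $U_t$ are independent and bounded, with second moment $\frac12\mathrm{Id}$. By Hoeffding's inequality, $D^{-1}U_t^\top U_t\succeq\frac14\mathrm{Id}$ for all $t$ with probability at least $1-Cne^{-cD}\ge0.99$. This gives the lower Lipschitz bound.

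Moreover, $|\chi_{-1}(u)-\chi_1(u')|\ge a$ for all $u,u'$. If $|u_1-u_1'|\le1/N$, the last component shows this. Otherwise the first component contributes at least $c/N\ge a$. So the jump has size at least $a/2=\Delta$.

*Most entries are uninformative.* Condition on the masks. Call an observed entry $(t,j)$ *isolated* if coordinate $j$ is observed at no other time $s\le n$ with $|s-t|\le2n_\delta$. The knot values that determine an isolated entry affect no other observed entry. Its phases are uniform, so its law depends on neither $u_t$ nor $\varepsilon_t$. The isolated entries are thus independent of the other observations and have the same law under both hypotheses. We discard them.

The number of entries that remain in one sample is binomial, with mean at most

$$\bar k=\min\{m,\ 4n_\delta/L,\ n/L\}.$$

With probability at least $0.99$, every sample retains at most $k=C(\bar k+\ell_n)$ entries. By (14) and $\Delta\le c\ell_n^{-2}$,

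$$\min\{N,\ N^2/(2k)\}\ge C'\ell_n, \tag{16}$$

where $C'$ can be made as large as we wish by decreasing $c$.

*The remaining entries cannot resolve the helix.* By convexity of total variation, we may condition on all the phases. The samples are then independent. Fix $t>\kappa$, condition on the last $d-1$ latent coordinates, and write $u$ for the first. The retained entries have density

$$q_\varepsilon(y)=\frac1{2\pi}\int_0^{2\pi}\varphi\big(y-F(u)-\varepsilon G(Nu)\big)\,du.$$

Here $\varphi$ is the standard Gaussian density in at most $k$ dimensions, and $F$ and $G$ come from the two terms of (15). In particular, $G(\vartheta+\pi)=-G(\vartheta)$.

Let $\Gamma_l(y,u)$ be the $l$th Fourier coefficient of $\vartheta\mapsto\varphi(y-F(u)-G(\vartheta))$. Then

$$q_1(y)-q_{-1}(y)=\frac1\pi\sum_{l\text{ odd}}\int_0^{2\pi}\Gamma_l(y,u)\,e^{\mathrm ilNu}\,du .$$

Each integrand is entire and periodic in $u$. Shift its contour by $\mathrm is\operatorname{sign}(l)$, where $s=\min\{1,N/(2k)\}$. On the new contour,

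$$\int|\Gamma_l(y,u)|\,dy\le e^{|\operatorname{Im}F(u)|^2/2}\le e^{ks^2}\le e^{Ns/2}.$$

By (16),

$$\|q_1-q_{-1}\|_{L^1}\le4\sum_{l\ge1}e^{-(l-1/2)Ns}\le\frac{0.01}n .$$

Summing over $t$ proves Theorem 2 under (14).

### C. Proof of Theorem 2: random ripples

The remaining cases are

$$\Delta\le c\ell_n^{-2}(\delta\sqrt L)^{4/(d+12)}\qquad\text{or}\qquad n\le c\ell_n^{-C}\sqrt L\,\Delta^{-2-d/4}. \tag{17}$$

*Construction.* Let $f^0(u)$ consist of $\lfloor D/(4d)\rfloor$ copies of $(\cos u_i,\sin u_i)_{i\le d}$, followed by zeros. Call the remaining coordinates *free*. There are at least $D/2$ of them.

Put $a=C_5\Delta$, $N=\lfloor(a\sqrt{\ell_n})^{-1/2}\rfloor$ and $K=N^d$. Let $Z$ vanish outside the free coordinates, and on them set

$$Z_j(u)=\frac a{\sqrt K}\sum_{k\in\{1,\dots,N\}^d}\big(g_{jk}\cos(k^\top u)+g_{jk}'\sin(k^\top u)\big),$$

with independent standard Gaussian coefficients. Each $Z_j$ has covariance $a^2\varrho(u-u')$, where $\varrho(0)=1$ and $\varrho^2$ has average $1/(2K)$.

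Take three independent copies $Z^-,Z^0,Z^+$, and let $n_\delta=\lceil Ca\sqrt{\ell_n}/\delta\rceil$. Define

$$f_t=\begin{cases}f^0+Z^0\cos\vartheta_t+Z^-\sin\vartheta_t,&\vartheta_t=\frac\pi2\min\{1,\frac{\kappa-t}{n_\delta}\},&t\le\kappa,\\[2pt] f^0\pm Z^0\cos\vartheta_t+Z^+\sin\vartheta_t,&\vartheta_t=\frac\pi2\min\{1,\frac{t-\kappa-1}{n_\delta}\},&t>\kappa.\end{cases}$$

The plus sign gives $\mathbb P_0$ and the minus sign gives $\mathbb P_1$. As before, $v_t=f_t(u_t)$.

*Admissibility.* Bernstein's inequality for trigonometric polynomials states that $\sup|\partial_iZ_j|\le N\sup|Z_j|$. So $\sup|Z_j|$ is at most twice its maximum on a grid of $(CN)^d\le D^C$ points. With probability at least $0.99$, all three fields satisfy $\sup|Z_j|\le Ca\sqrt{\ell_n}\le1/2$ for all $j$. Their first and second derivatives are then bounded by a constant that does not depend on $C_5$. The laws belong to $\mathcal F$, and the drift is at most $\delta$.

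For fixed $u$, Chebyshev's inequality gives $\|Z^0(u)\|\ge a/2$ except with probability $C/D$. With probability at least $0.99$, this holds for at least half of all $u$. For such $u$ and any $u'$,

$$\|(f^0-Z^0)(u)-(f^0+Z^0)(u')\|\ge\max\{c|u-u'|,\ a-C|u-u'|\}\ge ca .$$

For large $C_5$, the jump has size $\Delta$.

*Indistinguishability.* Condition on the masks and the $u_t$. The observed free entries are centered Gaussian, with covariances $\Sigma_0,\Sigma_1\succeq\mathrm{Id}$. The other entries are independent of them and have the same law under both hypotheses.

The covariances differ only at pairs of entries $(s,j),(t,j)$ on opposite sides of $\kappa$ and within $n_\delta$ steps of it. The difference there is at most $2a^2|\varrho(u_s-u_t)|$. Two samples share $Dp^2=1/L$ coordinates on average. Therefore

$$\mathbb E\|\Sigma_0-\Sigma_1\|_F^2\le\frac{4a^4\min\{n_\delta,n\}^2}{KL}\le C\Delta^4+\frac{C\Delta^{4+d/2}\ell_n^{d/4}}L\min\Big\{\frac{\Delta^2\ell_n}{\delta^2},\ n^2\Big\}.$$

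Under (17) this is at most $0.01$. By (13), the total variation is at most $0.1$. This completes the proof of Theorem 2. ∎

### D. Proof of Theorem 3

Let $\tau=n-\kappa$. It suffices to treat the two terms of $\tau^*(\Delta)$ separately. In both constructions, $\mathbb P_0$ uses the fixed manifold $f^0(\mathbb T^d)$ and a fixed noise law, and $\mathbb P_1$ agrees with $\mathbb P_0$ up to time $\kappa$.

*The case $\tau\le c(\log D)^{-C}\sqrt L\Delta^{-2-d/4}$.* Under $\mathbb P_0$ the noise is standard Gaussian. Under $\mathbb P_1$, after $\kappa$, use $f^0+Z$ and lower the noise variance on the free coordinates to $1-a^2$. Here $Z$ is the field above, with $\log D$ in place of $\ell_n$. Admissibility follows as before, because $f^0(u)+Z(u)$ is at distance $\|Z(u)\|$ from the old manifold.

Given the masks and the $u_t$, the two covariance matrices have equal diagonals. Hence

$$\mathbb E\|\Sigma_0-\Sigma_1\|_F^2\le\frac{a^4\tau^2}{KL}\le0.01,$$

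and (13) applies.

*The case $\tau\le cL$.* Under $\mathbb P_0$ the noise consists of independent fair signs on the free coordinates and is zero elsewhere. Under $\mathbb P_1$, after $\kappa$, there is no noise and $v_t=f^0(u_t)+s_tz$. The $s_t$ are independent fair signs, and $z$ is a fixed vector of independent fair signs on the free coordinates. The new manifold has two sheets, each at distance at least $1/\sqrt2$ from the old manifold, and it is admissible.

Join each time $t\in(\kappa,n]$ to the free coordinates it observes. If this bipartite graph is a forest, the observed products $s_tz_j$ are independent fair signs, exactly as under $\mathbb P_0$. The expected number of cycles is at most

$$\sum_{k\ge2}(\tau Dp^2)^k=\sum_{k\ge2}(\tau/L)^k\le0.1 .$$

This bounds the total variation. ∎

### E. Proof of Theorem 4

Use (15) with $a=0$ and $n_\delta=\lceil\pi/\delta\rceil\le1+1/p$. Keep the phases constant up to time $t-n_\delta$, move them to independent uniform values at time $t$, and then freeze them. At most $D+2$ distinct manifolds occur, so the stream is admissible with probability at least $0.99$.

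A coordinate is unobserved throughout $(t-n_\delta,t]$ with probability at least $(1-p)^{1+1/p}\ge1/8$. With probability at least $0.99$, there are at least $D/10$ such coordinates. Given the data, their phases at time $t$ are independent and uniform.

We may assume $\hat x\in[-1,1]^D$, since clipping does not increase its distance to $\mathcal M_t$. For fixed $u$, the variables $(\hat x_j-f_{tj}(u))^2$ over these coordinates are conditionally independent and bounded by 4. Each has conditional mean at least $1/(8d)$. By Hoeffding's inequality, $\|\hat x-f_t(u)\|\ge c$ except with probability $e^{-cD}$.

Since $f_t$ is $C$-Lipschitz, a union bound over a net of constant size extends this to all $u$, with a smaller constant. Conditioning on admissibility and averaging over the phases gives the required stream. ∎
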